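\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\title{The Sharp Complexity of Euler Sampling\\ for Flow Matching from Non-Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching can start from many different source distributions, and the choice affects how many steps the sampler needs. For a source on $\R^d$ with an $L$-Lipschitz score and total variance $V$, Zhou, Zheng, Chen and Li (2026) proved that the Euler sampler with the exact velocity field reaches total variation error $\varepsilon$ in $\widetilde O(LdV/\varepsilon)$ steps. Under the same assumptions, we show that
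\[
\widetilde O\!\left(\frac{LV}{\varepsilon}\right)
\]
steps suffice. We also prove a lower bound that matches this up to a logarithmic factor, in every dimension and on every time grid covered by their theorem. The upper bound extends to mixtures, where only the scores of the components need to be Lipschitz. For Student's $t$ sources with a fixed number $\nu>2$ of degrees of freedom, this lowers the known complexity from $\widetilde O(d^3/\varepsilon)$ to $\widetilde O(d/\varepsilon)$.
\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,albergo,liu} generates data by drawing a point from a simple source distribution and moving it along an ordinary differential equation (ODE)
\[
\frac{\mathrm dx}{\mathrm dt}=v_t(x),\qquad t\in[0,1).
\]
The velocity field $v_t$ is designed so that the law of the solution approaches the data distribution as $t\uparrow1$. In practice the ODE is often solved by Euler's method, and each step costs one evaluation of a neural network. This paper determines how the number of steps depends on the source.

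\subsection{The cost of a non-Gaussian source}

For the standard Gaussian source, first-order ODE samplers reach total variation (TV) error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps, with no smoothness assumption on the target \citep{li,liang,roy}. Other sources are attractive for other reasons. Student's $t$ sources, for example, are used to generate heavy-tailed data \citep{pandey}.

\citet{zhou} recently gave a guarantee for every source with an $L$-Lipschitz score and finite total variance $V$. After $N$ Euler steps, their bound on the TV error is
\begin{equation}\label{eq:old}
O\!\left(\frac{LV\,(d+\log N)\log^2N}{N}\right).
\end{equation}
Since $LV\ge d$ always holds, this is at least quadratic in $d$, even for the Gaussian source. For a Student's $t$ source it is cubic. The Gaussian analyses reach linear dependence through identities specific to Gaussian noise, so it has been unclear whether the gap is real. We therefore ask:
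\begin{quote}
\emph{Is the extra factor of $d$ necessary for sources that have only two moments, and what is the true worst-case number of Euler steps?}
\end{quote}

\subsection{This paper}

\paragraph{Main contributions.} We answer both questions for the sampler and the time grids of \citet{zhou}.
\begin{itemize}
\item \emph{Upper bound.} With no added assumption, the factor $d+\log N$ can be deleted from \eqref{eq:old} (Theorem~\ref{thm:upper}).
\item \emph{Lower bound.} On each of these grids and in each dimension, some source and target force an error of order $\min\{1,LV\log N/N\}$ (Theorem~\ref{thm:lower}). The upper bound is thus sharp up to one factor of $\log N$.
\item \emph{A larger class of sources.} If the source is a mixture, $L$ may be measured on its components. This gives $\widetilde O(d/\varepsilon)$ steps for Student's $t$ sources, and it covers Gaussian mixtures with unequal covariances.
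\end{itemize}

\paragraph{Organization.} Section~\ref{sec:prelim} defines the sampler, and Section~\ref{sec:main} states the results. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:ideas} explains the new ideas, Section~\ref{sec:analysis} proves the upper bound, and Section~\ref{sec:discussion} lists open problems. The appendices prove the auxiliary lemmas and the lower bound.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $P_U$ for the law of $U$. We set $\TV(P,Q)=\frac12\int|\mathrm dP-\mathrm dQ|$ and $\Hel^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and recall that $\Hel^2(P,Q)\le\min\{2,\KL(P\|Q)\}$. Unless a dependence is indicated, $C$ and $c$ are positive universal constants that may differ between occurrences. The symbol $\widetilde O$ suppresses logarithms.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow matching setup.} Let $Z$ and $X_\star$ be independent random vectors in $\R^d$, drawn from the source and the target. The interpolant and its velocity field are
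\[
X_t=(1-t)Z+tX_\star,\qquad v_t(x)=\frac{\E[X_\star\mid X_t=x]-x}{1-t}.
\]
Let $P_t$ be the law of $X_t$, and let $V=\E|Z-\E Z|^2$.

\paragraph{Euler discretization.} On a grid $0<t_0<\dots<t_N<1$, the sampler is
\begin{equation}\label{eq:sampler}
Y_0\overset{\mathrm d}=(1-t_0)Z,\qquad Y_n=Y_{n-1}+(t_n-t_{n-1})\,v_{t_{n-1}}(Y_{n-1}).
\end{equation}
The target may be singular, so the output is compared with $P_{t_N}$. Define
\[
\lambda_n=\frac{t_n}{1-t_n},\qquad h_n=\frac{\lambda_n}{\lambda_{n-1}}-1=\frac{t_n-t_{n-1}}{t_{n-1}(1-t_n)}.
\]

\paragraph{Rescaling.} For $\lambda>0$, put $W_\lambda=\lambda X_\star+Z$ and $m_\lambda(y)=\E[X_\star\mid W_\lambda=y]$. Then $X_{t_n}=(1-t_n)W_{\lambda_n}$. Dividing \eqref{eq:sampler} by $1-t_n$ shows that the sequence $Y_n/(1-t_n)$ starts from a copy of $Z$ and evolves by the maps
\begin{equation}\label{eq:T}
T_n(y)=y+(\lambda_n-\lambda_{n-1})\,m_{\lambda_{n-1}}(y).
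\end{equation}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Our first assumption lets the source be a mixture indexed by a latent variable $\omega$. The pair $(Z,\omega)$ is independent of $X_\star$. The sampler never uses $\omega$.

\begin{assumption}\label{ass:source}
We have $V<\infty$. Given $\omega$, the vector $Z$ has a positive $C^1$ density $\rho_\omega$ on $\R^d$, jointly measurable in $(\omega,z)$, whose score $s_\omega=\nabla\log\rho_\omega$ is Lipschitz with constant $\Lambda=\Lambda(\omega)$. For some $L>0$, one of the following holds.
\begin{itemize}
\item[(a)] $\Lambda\le L$ almost surely. In this case set $\kappa=LV$.
\item[(b)] $\E e^{\Lambda/L}\le2$, and $\kappa=LV+L\,\E\big[|Z-\E Z|^2\log(|Z-\E Z|^2/V)\big]$ is finite.
\end{itemize}
\end{assumption}

Case (a) with constant $\omega$ is exactly the source assumption of \citet{zhou}. The next two assumptions are theirs as well.

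\begin{assumption}\label{ass:target}
$\E|X_\star|^2\le(N+1)^{c_R}V$ for a constant $c_R>0$.
\end{assumption}

\begin{assumption}\label{ass:grid}
For constants $c_0\ge c_R+4$ and $c_s>0$,
\[
\max\{t_0,1-t_N\}\le(N+1)^{-c_0/2},\qquad \max_nh_n\le\frac{c_s\log(N+1)}{N+1}\le\frac12.
\]
\end{assumption}

\subsection{Convergence theory and implications}\label{sec:implications}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:source} hold and let $\E|X_\star|^2<\infty$. On every grid with $\max_nh_n\le\bar h\le1$,
\begin{equation}\label{eq:general}
\TV(P_{Y_N},P_{t_N})\le\frac{\lambda_0}2\sqrt{L\,\E|X_\star|^2}+C\kappa\bar h\Big(1+\sum_{n=1}^Nh_n\Big).
\end{equation}
If also $N\ge2$ and Assumptions~\ref{ass:target} and \ref{ass:grid} hold, then
\begin{equation}\label{eq:rate}
\TV(P_{Y_N},P_{t_N})\le\frac{C'\kappa\log^2N}{N},
\end{equation}
where $C'$ depends only on $c_s$.
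\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are $c',C'>0$, depending only on $c_s$, with the following property. Let $d\ge1$, $N\ge C'$ and $\kappa_0\ge C'd$, and let the grid satisfy Assumption~\ref{ass:grid}. Then there are a source on $\R^d$ with a positive smooth density, an $L$-Lipschitz score and $LV\le\kappa_0$, and a target with $\E|X_\star|^2\le V$, such that
\[
\TV(P_{Y_N},P_{t_N})\ge c'\min\Big\{1,\frac{\kappa_0\log N}{N}\Big\}.
\]
\end{theorem}

We record three consequences.

\begin{itemize}
\item \emph{Comparison with the earlier bound.} Under the assumptions of \citet[Theorem~1]{zhou} we have $\kappa=LV$, so \eqref{eq:rate} improves \eqref{eq:old} by the whole factor $d+\log N$. The examples in Theorem~\ref{thm:lower} satisfy the same assumptions. Hence the worst-case number of steps on these grids is $LV/\varepsilon$, up to logarithms.

\item \emph{Common sources.} Replacing $(Z,X_\star)$ by $(AZ,AX_\star)$, with $A$ invertible, multiplies both $Y_N$ and $X_{t_N}$ by $A$ and leaves the error unchanged. For a source with covariance or scale matrix $\Sigma$, we may therefore impose Assumptions~\ref{ass:source} and \ref{ass:target} after taking $A=\Sigma^{-1/2}$. The table lists the factor multiplying $1/\varepsilon$ in the number of steps, up to constants and logarithms. Here $d_\Sigma=\tr(\Sigma)/\lambda_{\min}(\Sigma)\ge d$ and $\Delta=\max_{i,j}|\Sigma^{-1/2}(\mu_i-\mu_j)|$. Appendix~\ref{app:examples} derives the last column.
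\begin{center}
\begin{tabular}{lll}
\toprule
Source & \citet{zhou} & Theorem~\ref{thm:upper}\\
\midrule
Gaussian & $d\,d_\Sigma$ & $d$\\[2pt]
Student's $t$, $\nu>2$ & $\frac{\nu+d}{\nu-2}\,d\,d_\Sigma$ & $\big(\frac{\nu}{\nu-2}\big)^2d$\\[4pt]
Mixture of $\mathcal N(\mu_k,\Sigma)$ & $\frac{dV}{\lambda_{\min}(\Sigma)}\max\{1,\Delta^2\}$ & $d+\Delta^2$\\
\bottomrule
\end{tabular}
\end{center}

\item \emph{Sources without a Lipschitz score.} A finite mixture of Gaussians $\mathcal N(\mu_k,\Sigma_k)$ with unequal covariances need not have a Lipschitz score. It satisfies Assumption~\ref{ass:source}(a) with $\kappa=V/\min_k\lambda_{\min}(\Sigma_k)$.
\end{itemize}

\section{Related work}\label{sec:related}

The closest work is \citet{zhou}. We keep three parts of their argument: the reduction to one-step errors, the change of variables on a restricted set, and the first-order cancellation between the density ratio and the Jacobian determinant. Other guarantees for non-Gaussian sources include Wasserstein bounds for Student's $t$ sources under tail conditions on the target \citep{guanA}, and TV bounds on manifolds under regularity conditions on the velocity \citep{guanB}.

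For Gaussian noise, \citet{benton} obtained linear dependence on $d$ for stochastic samplers through stochastic localization \citep{eldan}. \citet{li} proved the rate $d\log^4N/N$ for the probability flow ODE sampler. \citet{liang} and \citet{roy} replaced $d$ by an intrinsic dimension of the target. These works also allow estimation error, which we do not treat. \citet{jiao} gave lower bounds on the order of convergence of deterministic diffusion samplers. Theorem~\ref{thm:lower} concerns the dependence on the source instead.

Several of our tools have known antecedents. Lemma~\ref{lem:average} is a non-Gaussian substitute for the formula that expresses the derivative of the minimum mean square error through the squared posterior covariance \citep{payaro}. Exchanging the true signal with a posterior sample is the Nishimori identity \citep{nishimori}. The stability of exponential Orlicz norms under tilting goes back to \citet{pistone}. We use these norms much as local norms are used in the theory of self-concordance \citep{nesterov}.

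\section{Technical novelty}\label{sec:ideas}

The Jacobian of \eqref{eq:T} is $I+K$, where $K$ is a multiple of the posterior cross-covariance between $Z$ and its score. The earlier proof bounds $K$ through the Euclidean lengths of these two vectors. The score can have length $\sqrt{Ld}$, and this produces the extra factor $d$. We avoid it in three stages.

\paragraph{Averaging over time.} What matters is the fluctuation of the score along $z_1-z_2$, where $z_1,z_2$ are two posterior samples of $Z$. Its variance $J(\lambda)$ appears with a positive sign in the second derivative of the log-density along the true path $\lambda\mapsto W_\lambda$. Integrating that derivative shows that $J$ is $O(\kappa)$ on average over $\log\lambda$.

\paragraph{Passing to the grid points.} The sampler sees only the grid, where $J$ may be much larger than its average. Such spikes occur even for Gaussian noise \citep{regularity}. We replace $J$ by a squared Hellinger distance, which measures the effect of a shift by $\theta h(z_2-z_1)$ and changes slowly with $\lambda$. Averaging over a fraction $\eta$ of one step costs $\theta^2/\eta$, and returning to the grid point costs $\eta^2$. The best choice of $\eta$ gives $\theta^{4/3}$. This yields tails of order $M^{-4/3}$ for the displacement, measured in a norm adapted to the posterior. The rest of the proof is arranged to need only moments of order below $4/3$.

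\paragraph{Injectivity for each label.} We do not prove that the Euler map is injective on a large set of points. We prove that it is injective on the points compatible with any one value of $(X_\star,\omega)$, and we change variables separately for each value. Two such points with the same image are close in the local norm, and nearby the map is the identity plus a contraction.

\section{Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:upper}, under its hypotheses. Translating $Z$ translates $W_\lambda$ and all rescaled iterates by the same vector, so we assume $\E Z=0$.

\paragraph{Preparation.} Call $\xi=(x,\omega)$ a \emph{label}, and let $\mu$ be the law of $(X_\star,\omega)$. Define
\[
f_\lambda(y,\xi)=\rho_\omega(y-\lambda x),\qquad q_\lambda(y)=\int f_\lambda(y,\xi)\,\mu(\mathrm d\xi),\qquad \pi_y(\mathrm d\xi)=\frac{f_\lambda(y,\xi)}{q_\lambda(y)}\,\mu(\mathrm d\xi).
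\]
Thus $q_\lambda$ is the density of $W_\lambda$, and $\pi_y$ is the posterior law of the label. We omit $\lambda$ when it is fixed. Let $\E_y$ denote expectation over independent labels $\xi,\xi_1,\xi_2,\xi_3$ drawn from $\pi_y$. In expectations without a subscript, $y$ is also random and equals $W=W_\lambda$. For each label set
\[
z=y-\lambda x,\qquad s=s_\omega(z),\qquad \bar s=\E_ys,\qquad \tilde s=s-\bar s.
\]
A subscript $i$ refers to $\xi_i$. Unconditionally, each $(z_i,\omega_i)$ has the law of $(Z,\omega)$. The Lipschitz condition gives
\begin{equation}\label{eq:taylor}
\big|\log\rho_\omega(z+v)-\log\rho_\omega(z)-v\cdot s_\omega(z)\big|\le\tfrac12\Lambda|v|^2.
\end{equation}

For a real function $U$ of the label, let $[U]_y=\inf\{b>0:\E_ye^{|U|/b}\le2\}$ be its exponential Orlicz norm. We use the following standard facts:
\begin{itemize}
\item $\E_y|U|\le[U]_y$, $(\E_y|U|^{10})^{1/10}\le C[U]_y$, and $[U-\E_yU]_y\le2[U]_y$;
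\item if $[U]_y\le1$ then $\E_ye^{|U|}\le2^{[U]_y}$, and if $\E_ye^{|U|}\le4$ then $[U]_y\le2$.
\end{itemize}
For $v\in\R^d$, define
\[
L_y=[\Lambda]_y,\qquad \|v\|_y=[v\cdot\tilde s]_y+\sqrt{L_y}\,|v|,\qquad \chi_y(v)=\min\big\{1,\ \E_y\cosh(v\cdot\tilde s)-1+L_y|v|^2\big\}.
\]
These are Borel functions of $(y,v)$. Since $e^{|u|}\le2\cosh u$,
\begin{equation}\label{eq:chinorm}
\chi_y(v)<1\quad\Longrightarrow\quad\|v\|_y\le3.
\end{equation}
The four lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Basic estimates]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(i)] The functions $q>0$ and $m$ are $C^1$, and $\nabla m(y)=\E_y[x\tilde s^\top]$. For every $y$, $\E_y|x|^2$ is finite and $\|\cdot\|_y$ is a norm on $\R^d$.
\item[(ii)] Let $b_0,b$ be affine functions of $x$, and let $g(u)=\log\int\rho_\omega(b_0+ub)\dd\mu$. Let $\langle\cdot\rangle$ be the average with weight proportional to this integrand, and evaluate $s$ at $b_0+ub$. Then $g'=\langle b\cdot s\rangle$ is locally Lipschitz, and for almost every $u$,
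\[
\big|g''-\langle(b\cdot s-g')^2\rangle\big|\le\langle\Lambda|b|^2\rangle.
\]
\item[(iii)] We have $\E[z\cdot s]=-d$, $d\le LV\le\kappa$ and $V\,\E|s|^2\le\kappa^2$. For all $i,j$, both $\E[\Lambda_i|z_j|^2]$ and $\E[L_W|z_j|^2]$ are at most $2\kappa$.
\item[(iv)] $\TV(P_Z,P_{W_\lambda})\le\frac\lambda2\sqrt{L\,\E|X_\star|^2}$.
\end{itemize}
\end{lemma}

The second lemma is the point at which the factor $d$ disappears.

\begin{lemma}[Time average]\label{lem:average}
Let $J(\lambda)=\E[((z_1-z_2)\cdot\tilde s_3)^2]$. For $0<\lambda'<\lambda''$,
\[
\int_{\lambda'}^{\lambda''}J(\lambda)\frac{\mathrm d\lambda}\lambda\le C\kappa\Big(1+\log\frac{\lambda''}{\lambda'}\Big).
\]
\end{lemma}

The joint density of $(W,\xi_1,\xi_2,\xi_3)$ with respect to $\mathrm dy\otimes\mu^{\otimes3}$ is
$F(y)=f(y,\xi_1)f(y,\xi_2)f(y,\xi_3)/q(y)^2$, where we suppress the labels. Define
\[
\mathcal S(\lambda,\tau)=\iint\Big(\sqrt{F(y+\tau\lambda(x_1-x_2))}-\sqrt{F(y)}\Big)^2\dd y\dd\mu^{\otimes3}.
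\]
Exchanging $\xi_1$ and $\xi_2$ shows that $\mathcal S$ is even in $\tau$.

\begin{lemma}[Shifts at a fixed time]\label{lem:shift}
Let $\lambda>0$, $0<h\le1$, and $\beta=\kappa h^2+h\int_\lambda^{(1+h)\lambda}J(u)\dd u/u$. For every $\theta>0$,
\[
\mathcal S(\lambda,\theta h)\le C\beta\,(\theta^{4/3}+\theta^2).
\]
\end{lemma}

\begin{lemma}[Local norms]\label{lem:local}
\leavevmode
\begin{itemize}
\item[(i)] For all $y,v$, we have $\chi_y(v/2)\le C\big(\Hel^2(\pi_{y-v},\pi_{y+v})+L_y|v|^2\big)$.
\item[(ii)] There is a universal $C_0$ such that, if $\|y'-y\|_y\le1/10$, then for all $u\in\R^d$,
\[
\tfrac1{10}\|u\|_y\le\|u\|_{y'}\le10\|u\|_y,\qquad
\|\nabla m(y')u\|_y\le C_0\big(\E_y\|x_1-x_2\|_y^{5/4}\big)^{4/5}\|u\|_y.
\]
\end{itemize}
\end{lemma}

\paragraph{Step 1: Reducing to one Euler step.} Measurable maps do not increase TV distance. Hence \eqref{eq:T} and the triangle inequality give
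\begin{equation}\label{eq:telescope}
\TV(P_{Y_N},P_{t_N})\le\TV(P_Z,P_{W_{\lambda_0}})+\sum_{n=1}^N\TV\big(P_{T_n(W_{\lambda_{n-1}})},P_{W_{\lambda_n}}\big).
\end{equation}
Fix $n$ and write $\lambda=\lambda_{n-1}$, $\lambda^+=\lambda_n$, $h=h_n$ and $T=T_n$. Let $\beta=\beta_n$ be as in Lemma~\ref{lem:shift}. We will prove
\begin{equation}\label{eq:onestep}
\TV(P_{T(W)},P_{W_{\lambda^+}})\le C\beta.
\end{equation}
For this purpose, introduce
\begin{gather*}
w=h\lambda(x-m(y)),\qquad D=w_1-w_2=h\lambda(x_1-x_2)=h(z_2-z_1),\\
r=\|D\|_y,\qquad B=D\cdot(s_1+\tilde s_2),\qquad \Theta=(\Lambda_1+\Lambda_2+L_y)|D|^2.
\end{gather*}
By Lemma~\ref{lem:basic}, $\E\Theta\le C\kappa h^2\le C\beta$, and
\begin{equation}\label{eq:K}
\nabla T=I+K,\qquad K(y)=h\lambda\nabla m(y)=\E_y[w\tilde s^\top]=\E_y[D\tilde s_1^\top].
\end{equation}

\paragraph{Step 2: Constructing the good set.} Let $F_2(y)=f(y,\xi_1)f(y,\xi_2)/q(y)$. For $\theta\in\R$, put
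\[
U_\theta=\frac{F_2(W+\theta D)}{F_2(W)},\qquad H_\theta=\Hel^2(\pi_W,\pi_{W+\theta D}).
\]
Integrating out $\xi_3$ gives $\mathcal S(\lambda,\theta h)=\E[1+U_\theta-2\sqrt{U_\theta}(1-H_\theta/2)]$. The integrand is at least $(1-\sqrt{U_\theta})^2$. Minimizing over $U_\theta$ shows that it is also at least $1-(1-H_\theta/2)^2\ge H_\theta/2$. Lemma~\ref{lem:shift} therefore yields, for $\theta>0$,
\begin{equation}\label{eq:UH}
\E(1-\sqrt{U_\theta})^2+\E H_\theta+\E H_{-\theta}\le C\beta(\theta^{4/3}+\theta^2).
\end{equation}

Apply Lemma~\ref{lem:local}(i) with $v=2\theta D$, and use the triangle inequality for $\Hel$. This gives $\E\chi_W(\theta D)\le C\beta(\theta^{4/3}+\theta^2)$. Taking $\theta=3/M$ and using \eqref{eq:chinorm}, we obtain
\begin{equation}\label{eq:rtail}
\PP(r>M)\le C\beta(M^{-4/3}+M^{-2}),\qquad M>0.
\end{equation}

Next, \eqref{eq:taylor} and Jensen's inequality give $\log q(y+v)-\log q(y)\ge v\cdot\bar s-L_y|v|^2/2$. Applying \eqref{eq:taylor} also to the numerator of $F_2$, we get $\log U_\theta\le\theta B+\theta^2\Theta/2$. Take $\theta=2/M$. If $B<-M$, then either $\theta^2\Theta>2$ or $U_\theta\le e^{-1}$. Markov's inequality and \eqref{eq:UH} give
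\begin{equation}\label{eq:Btail}
\PP(B<-M)\le C\beta(M^{-4/3}+M^{-2}),\qquad M>0.
\end{equation}

Fix the universal constant $a=\min\{1/2020,\,1/(4C_0)\}$, and define
\[
e(y)=\E_y\big[\chi_y(D)+r^{5/4}\one_{r>a}+(-B-1)_++\Theta\big],\qquad G=\{y:e(y)\le a^{5/4}\}.
\]
Since $1<5/4<4/3$, integrating \eqref{eq:rtail} and \eqref{eq:Btail} shows that
\begin{equation}\label{eq:e}
\E\,e(W)\le C\beta,\qquad \PP(W\notin G)\le C\beta.
\end{equation}
For $y\in G$ we have $\E_yr^{5/4}\le2a^{5/4}$, so $(\E_yr^{5/4})^{4/5}\le2a$. Lemma~\ref{lem:local}(ii) then gives
\begin{equation}\label{eq:contract}
\|K(y')u\|_y\le\tfrac12\|u\|_y\qquad\text{whenever }y\in G\text{ and }\|y'-y\|_y\le\tfrac1{10}.
\end{equation}

\paragraph{Step 3: Proving injectivity for each label.} For $\xi=(x,\omega)$, let
\[
G_\xi=\{y\in G:\|h\lambda(x-m(y))\|_y\le2a\}.
\]
We claim that $T$ is injective on $G_\xi$. Suppose that $y,y'\in G_\xi$ and $T(y)=T(y')$, and put $y''=T(y)-h\lambda x$. By the definition of $G_\xi$, both $\|y''-y\|_y$ and $\|y''-y'\|_{y'}$ are at most $2a$. Two applications of Lemma~\ref{lem:local}(ii) give
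\[
\|y''-y'\|_y\le10\|y''-y'\|_{y''}\le100\|y''-y'\|_{y'}\le200a.
\]
Hence $\|y'-y\|_y\le202a\le1/10$, and \eqref{eq:contract} holds on the whole segment from $y$ to $y'$. Integrating along it gives $0=\|T(y')-T(y)\|_y\ge\frac12\|y'-y\|_y$, which proves the claim.

Few labels are excluded. Indeed, $w_1=\E_y[D\mid\xi_1]$, so Jensen's inequality gives
\begin{equation}\label{eq:badlabels}
\pi_y(\|w\|_y>2a)\le a^{-1}\E_y(\|w\|_y-a)_+\le a^{-1}\E_y(r-a)_+\le Ce(y).
\end{equation}

\paragraph{Step 4: Bounding the Jacobian determinant.} Fix $y\in G$, and let $k_1,\dots,k_d$ be the complex eigenvalues of $K=K(y)$. By \eqref{eq:contract}, $|k_j|\le1/2$. Thus $\det(I+K)>0$, and the inequality $|\log(1+k_j)-k_j|\le|k_j|^2$ gives
\[
\log\det(I+K)\ge\tr K-\sum_j|k_j|^2.
\]

To bound the sum, we conjugate $K$. Let $\varrho=\max\{1,r\}$, $\alpha=D/\sqrt\varrho$ and $\gamma=\sqrt\varrho\,\tilde s_1$. These vectors are square integrable, and $K=\E_y[\alpha\gamma^\top]$ by \eqref{eq:K}. For $\eta>0$ put $A=\E_y[\alpha\alpha^\top]+\eta I$. The second-moment matrix of $A^{-1/2}\alpha$ is at most $I$. Hence $|\E_y[A^{-1/2}\alpha\,U]|^2\le\E_yU^2$ for every scalar $U$. Schur's inequality, followed by this bound applied to each column, yields
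\[
\sum_j|k_j|^2\le\|A^{-1/2}KA^{1/2}\|_{\mathrm F}^2\le\E_y[\gamma^\top A\gamma].
\]
Let $\eta\downarrow0$, and use primes for an independent copy of $(\xi_1,\xi_2)$. Then
\[
\sum_j|k_j|^2\le\E_y(\alpha\cdot\gamma')^2=\E_y[\varrho\varrho'\zeta^2],\qquad \zeta=\frac{D\cdot\tilde s_1'}{\varrho}.
\]

Young's inequality gives $\varrho'\zeta^2\le\zeta^2+\zeta^{10}+(r')^{5/4}\one_{r'>1}$. Moreover,
\[
\E_y[\zeta^2+\zeta^{10}\mid\xi_1,\xi_2]\le C\chi_y(D).
\]
If $\chi_y(D)<1$, this follows from $\varrho\ge1$ and $u^2+u^{10}\le C(\cosh u-1)$. If $\chi_y(D)=1$, it follows because, for fixed $D$, the Orlicz norm of $\zeta$ is at most $r/\varrho\le1$.

Finally, $\varrho\chi_y(D)\le\chi_y(D)+r^{5/4}\one_{r>1}$ and $\E_y\varrho\le2$. Altogether $\sum_j|k_j|^2\le Ce(y)$, and so
\begin{equation}\label{eq:det}
\log\det\nabla T(y)\ge\tr K(y)-Ce(y),\qquad y\in G.
\end{equation}

\paragraph{Step 5: Comparing the densities.} Let $E\subseteq\R^d$ be a Borel set. For each label, Step 3 allows the change of variables $y\mapsto T(y)$ on $G_\xi$. Therefore
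\begin{align}
\PP(W_{\lambda^+}\in E)&\ge\int\!\!\int_{G_\xi}\one_E(T(y))\,f_{\lambda^+}(T(y),\xi)\det\nabla T(y)\dd y\,\mu(\mathrm d\xi)\notag\\
&=\int_G\one_E(T(y))\,q(y)\,\Gamma(y)\dd y.\label{eq:cov}
\end{align}
Here, since $T(y)-\lambda^+x=z-w$,
\[
\Gamma(y)=\E_y\Big[\one_{\|w\|_y\le2a}\,\frac{\rho_\omega(z-w)}{\rho_\omega(z)}\,\det\nabla T(y)\Big].
\]

Put $\bar B=w_1\cdot s_1-\tr K$. By \eqref{eq:K}, $\bar B=\E_y[B\mid\xi_1]$ and $\E_y\bar B=0$. Let $\mathcal A=\{\|w_1\|_y>2a\}$. For $y\in G$, the bounds \eqref{eq:taylor}, \eqref{eq:det} and $e^u\ge1+u$ give
\begin{align*}
\Gamma(y)&\ge\E_y\big[\one_{\mathcal A^c}\big(1-\bar B-\tfrac12\Lambda_1|w_1|^2-Ce(y)\big)\big]\\
&\ge1-\pi_y(\mathcal A)+\E_y[\one_{\mathcal A}B]-\tfrac12\E_y[\Lambda_1|w_1|^2]-Ce(y).
\end{align*}
Now $\E_y[\one_{\mathcal A}B]\ge-\pi_y(\mathcal A)-\E_y(-B-1)_+$. Jensen's inequality gives $\E_y[\Lambda_1|w_1|^2]\le\E_y\Theta$. With \eqref{eq:badlabels}, we conclude that $\Gamma(y)\ge1-Ce(y)$. Inserting this in \eqref{eq:cov} and using \eqref{eq:e},
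\[
\PP(T(W)\in E)-\PP(W_{\lambda^+}\in E)\le\PP(W\notin G)+C\,\E\,e(W)\le C\beta.
\]
This proves \eqref{eq:onestep}.

\paragraph{Step 6: Summing over the grid.} Since $\log(\lambda_N/\lambda_0)\le\sum_nh_n$, Lemma~\ref{lem:average} gives
\[
\sum_{n=1}^N\beta_n\le\kappa\bar h\sum_{n=1}^Nh_n+\bar h\int_{\lambda_0}^{\lambda_N}J(\lambda)\frac{\mathrm d\lambda}\lambda\le C\kappa\bar h\Big(1+\sum_{n=1}^Nh_n\Big).
\]
Together with \eqref{eq:telescope}, \eqref{eq:onestep} and Lemma~\ref{lem:basic}(iv), this proves \eqref{eq:general}.

Under Assumptions~\ref{ass:target} and \ref{ass:grid} we have $\lambda_0/2\le t_0$. The first term of \eqref{eq:general} is then at most $\sqrt{LV}/(N+1)^2\le\kappa/N^2$. Taking $\bar h=c_s\log(N+1)/(N+1)$ gives \eqref{eq:rate}. \qed

\section{Discussion}\label{sec:discussion}

For sources with a Lipschitz score and finite variance, the worst-case cost of Euler sampling on the grids of Assumption~\ref{ass:grid} is governed by $LV$. Tails affect the upper bound only through the variance. Student's $t$ sources, despite their larger value of $LV$, admit the same linear dependence on $d$ as the Gaussian source.

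Several questions remain. Our two bounds differ by a factor of $\log N$. The lower bound is a worst case over sources, so it does not determine the complexity for a particular source, and it does not cover grids outside Assumption~\ref{ass:grid}. We also leave open sources of infinite variance and the effect of error in the learned velocity.

\appendix

\section{Proofs of auxiliary lemmas}\label{app:lemmas}

\subsection{Proof of the examples in Section~\ref{sec:implications}}\label{app:examples}

After the linear change of variables we have $\Sigma=I$. The Gaussian source has $L=1$ and $V=d$. For a mixture with weights $p_k$, let $\omega$ be the component index. Then $\Lambda=1$ and
\[
V=d+\tfrac12\sum_{i,j}p_ip_j|\mu_i-\mu_j|^2\le d+\Delta^2/2.
\]

For Student's $t$, write $Z-\E Z=\sqrt{\nu/\omega}\,Z_0$ with independent $\omega\sim\chi^2_\nu$ and $Z_0\sim\mathcal N(0,I)$. Then $\Lambda=\omega/\nu$ and $\E e^{\Lambda/2}=(1-1/\nu)^{-\nu/2}\le2$. So case (b) applies with $L=2$ and $V=\nu d/(\nu-2)$.

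Tilt the probability measure by $|Z-\E Z|^2/V=(|Z_0|^2/d)\cdot((\nu-2)/\omega)$. Under the tilted measure, $|Z_0|^2\sim\chi^2_{d+2}$ and $\omega\sim\chi^2_{\nu-2}$. We use the standard bounds $\log k-2/k\le\E\log\chi^2_k\le\log k$, valid for all $k>0$. They give
\[
\frac1V\,\E\Big[|Z-\E Z|^2\log\frac{|Z-\E Z|^2}V\Big]\le\log\frac{d+2}d+\frac2{\nu-2}.
\]
Hence $\kappa\le2V\big(\frac\nu{\nu-2}+\log3\big)\le5d\nu^2/(\nu-2)^2$.

\subsection{Proof of Lemma~\ref{lem:basic}}

\paragraph{Part (i).} Exponentiate the lower bound in \eqref{eq:taylor} and integrate over $v$. This gives $\rho_\omega\le(\Lambda/2\pi)^{d/2}e^{-|s_\omega|^2/(2\Lambda)}$, and hence
\begin{equation}\label{eq:dom}
\sup_z\rho_\omega(z)|s_\omega(z)|^k\le C\Lambda^{(d+k)/2},\qquad k=0,1,2.
\end{equation}
Under $\mu$, the variables $x$ and $\Lambda$ are independent, and $|x|^2$ and $e^{\Lambda/L}$ are integrable. By dominated convergence, $q$ and $\int xf\dd\mu$ are $C^1$ and can be differentiated under the integral. The quotient rule gives the formula for $\nabla m$.

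The bound \eqref{eq:dom} also shows that $\E_y|x|^2$ and $\E_ye^{\Lambda/(2L)}$ are finite, so $L_y<\infty$. By \eqref{eq:taylor}, $e^{v\cdot s/2}\le e^{\Lambda|v|^2/4}\sqrt{f(y+v,\xi)/f(y,\xi)}$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:mgf}
\E_ye^{v\cdot s/2}\le\Big(\frac{q(y+v)}{q(y)}\,\E_ye^{\Lambda|v|^2/2}\Big)^{1/2}.
\end{equation}
This is finite for small $v$, so $\|\cdot\|_y$ is finite. It is a norm because $\Lambda>0$: no density has a constant score.

\paragraph{Part (ii).} For a fixed label, let $k(u)=\log\rho_\omega(b_0+ub)$. Then $k'=b\cdot s$ is Lipschitz with constant $\Lambda|b|^2$. By \eqref{eq:dom}, the almost-everywhere derivative $(e^k)''=e^k(k'^2+k'')$ is bounded by $C\Lambda^{d/2+1}|b|^2$, which is $\mu$-integrable. By Fubini's theorem, $\int e^k\dd\mu$ has a Lipschitz derivative, and its second derivative equals $\int e^k(k'^2+k'')\dd\mu$ almost everywhere. Therefore $g'=\langle k'\rangle$ and $g''=\langle k'^2\rangle-\langle k'\rangle^2+\langle k''\rangle$.

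\paragraph{Part (iii).} We use \citet[Lemma~2]{zhou}: if $Z$ has finite variance and a positive $C^1$ density with $\Lambda$-Lipschitz score $s$, then
\[
\E s(Z)=0,\qquad \E[s(Z)s(Z)^\top]\preceq\Lambda I,\qquad \E[(Z-\E Z)s(Z)^\top]=-I.
\]
Apply this conditionally on $\omega$, and note that $\E\Lambda\le L$ in both cases. We get $\E[z\cdot s]=-d$ and $\E|s|^2\le dL$. Cauchy--Schwarz gives $d^2\le VdL$, so $d\le LV$ and $V\,\E|s|^2\le(LV)^2$. In case (b), $LV\le\kappa$ by Jensen's inequality.

In case (a), the last two bounds follow from $\Lambda\le L$ and $L_y\le L/\log2$. In case (b), Jensen's inequality gives $2^{L_y/L}\le\max\{2,\E_ye^{\Lambda/L}\}$, so $\E\,2^{L_W/L}\le4$. The Gibbs variational inequality states that, for any $U\ge0$ on the same probability space,
\[
\E[|z_j|^2U]\le\E\big[|z_j|^2\log(|z_j|^2/V)\big]+V\log\E e^U.
\]
Apply it with $U=\Lambda_i/L$ and with $U=(\log2)L_W/L$.

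\paragraph{Part (iv).} Condition on the label. By \eqref{eq:taylor} and $\E[s_\omega(Z)\mid\omega]=0$, the relative entropy between the laws of $Z$ and $Z+\lambda x$ is at most $\Lambda\lambda^2|x|^2/2$. By Pinsker's inequality, their TV distance is at most $\lambda\sqrt\Lambda\,|x|/2$. Average over the label and apply Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:average}}

Fix a realization of $(X_\star,Z)$, and set
\[
g(\lambda)=\log q_\lambda(W_\lambda)=\log\int\rho_\omega\big(Z+\lambda(X_\star-x)\big)\,\mu(\mathrm d\xi).
\]
Lemma~\ref{lem:basic}(ii) applies with $b=X_\star-x$, and $\langle\cdot\rangle$ is the posterior average at $W_\lambda$. Given $W_\lambda$, the true label has the posterior law. In expectations at a fixed $\lambda$, we may thus call the true label $\xi_1$ and the integration variable $\xi_3$. Then $b=x_1-x_3=(z_3-z_1)/\lambda$, and Lemma~\ref{lem:basic}(iii) gives
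\[
\E|g'(\lambda)|\le\frac{2\sqrt{V\,\E|s|^2}}\lambda\le\frac{2\kappa}\lambda,\qquad \E\langle\Lambda|b|^2\rangle\le\frac{8\kappa}{\lambda^2}.
\]

Given $W_\lambda=y$, the quantity $b\cdot s_3-g'$ equals $(x_1-m(y))\cdot\tilde s_3$ plus a function of $\xi_3$ alone. The vector $x_1-m(y)$ is centered and independent of $\xi_3$. Therefore
\[
\E\langle(b\cdot s-g')^2\rangle\ge\E\big((x_1-m(W))\cdot\tilde s_3\big)^2=\frac{J(\lambda)}{2\lambda^2}.
\]

Now integrate $\langle(b\cdot s-g')^2\rangle\le g''+\langle\Lambda|b|^2\rangle$ over $[u,2u]$, and take expectations using Tonelli's theorem. We obtain
\[
\int_u^{2u}\frac{J(\lambda)}{2\lambda^2}\dd\lambda\le\E|g'(u)|+\E|g'(2u)|+\frac{4\kappa}u\le\frac{7\kappa}u.
\]
Hence $\int_u^{2u}J(\lambda)\dd\lambda/\lambda\le28\kappa$. Covering $[\lambda',\lambda'']$ by such intervals finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

\paragraph{A bound in terms of $J$.} Fix three labels with $v=\lambda(x_1-x_2)\ne0$; triples with $v=0$ contribute nothing. For almost every triple, $F$ is integrable on almost every line $u\mapsto y+uv$. On such a line let $\ell=\log F$. By Lemma~\ref{lem:basic}(ii) with $b=v$, the derivative $\ell'$ is locally Lipschitz, and almost everywhere on the line
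\[
-\ell''\le\Psi,\qquad \Psi(y)=(\Lambda_1+\Lambda_2+\Lambda_3+2L_y)|v|^2+2\,v^\top\E_y[\tilde s\tilde s^\top]\,v.
\]
Integration by parts gives
\[
\int_{u_-}^{u_+}F\ell'^2\le F'(u_+)-F'(u_-)+\int_{u_-}^{u_+}F\Psi.
\]
Since $F$ is positive and integrable, we can let $u_\pm\to\pm\infty$ along points with $F'(u_+)\le0\le F'(u_-)$. Thus $\int F\ell'^2\le\int F\Psi$.

Integrate this over lines and labels. Since $v=z_2-z_1$, Lemma~\ref{lem:basic}(iii) gives $\E\Psi\le C\kappa+2J(\lambda)$. The $L^2$ distance between $\sqrt F$ and its translate by $\tau v$ is at most $|\tau|\,\|\partial_v\sqrt F\|_{L^2}$. Hence
\begin{equation}\label{eq:SJ}
\mathcal S(\lambda,\tau)\le C\tau^2(\kappa+J(\lambda)).
\end{equation}

\paragraph{Stability in time.} Use the variable $u=y/\lambda\in\R^d$, and let $\phi_\lambda(u)=\sqrt{\lambda^df_\lambda(\lambda u,\cdot)}\in L^2(\mu)$. The square root of the density of $(W_\lambda/\lambda,\xi_1,\xi_2,\xi_3)$ is $\Phi(\phi_\lambda(u))$, where $\Phi(\phi)=\phi^{\otimes3}/\|\phi\|^2$. By the product rule, the derivative of $\Phi$ has norm at most $5$. So $\Phi$ is $5$-Lipschitz on the convex set of positive functions.

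In this variable, the shift that defines $\mathcal S$ is $u\mapsto u+\tau(x_1-x_2)$. It acts as an $L^2$ isometry and does not depend on $\lambda$. Therefore
\[
\big|\mathcal S(\lambda,\tau)^{1/2}-\mathcal S(\lambda',\tau)^{1/2}\big|\le10\,\|\phi_\lambda-\phi_{\lambda'}\|_{L^2(\mathrm du\otimes\mu)}.
\]
Let $\lambda'=(1+\delta)\lambda$ with $\delta\ge0$. The squared norm on the right is a squared Hellinger distance, so it is at most the corresponding relative entropy. By \eqref{eq:taylor} and Lemma~\ref{lem:basic}(iii), that entropy is
\[
\E\log\frac{\rho_\omega(Z)}{(1+\delta)^d\rho_\omega((1+\delta)Z)}\le d\big(\delta-\log(1+\delta)\big)+\frac{\delta^2}2\E[\Lambda|Z|^2]\le C\kappa\delta^2.
\]
Consequently,
\begin{equation}\label{eq:stable}
\mathcal S(\lambda,\tau)\le2\,\mathcal S((1+\delta)\lambda,\tau)+C\kappa\delta^2.
\end{equation}

\paragraph{Choosing the window.} Let $0<\eta\le1$. Since $\log(1+\eta h)\ge\eta h/2$, some $\delta\in[0,\eta h]$ satisfies $J((1+\delta)\lambda)\le2\beta/(\eta h^2)$. Apply \eqref{eq:SJ} at this time, and then \eqref{eq:stable}. As $\kappa h^2\le\beta$, we get
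\[
\mathcal S(\lambda,\theta h)\le C\beta\big(\theta^2/\eta+\eta^2\big).
\]
Take $\eta=\min\{1,\theta^{2/3}\}$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{Part (i).} Write $H=\Hel^2(\pi_{y-v},\pi_{y+v})$. We may assume $H+L_y|v|^2\le1$. Then $A=\E_ye^{\Lambda|v|^2/2}$ satisfies $A^2\le2^{L_y|v|^2}\le1+L_y|v|^2$. By \eqref{eq:taylor},
\[
\sqrt{f(y+v,\xi)f(y-v,\xi)}\le e^{\Lambda|v|^2/2}f(y,\xi).
\]
Integrating over $\xi$ gives $(1-H/2)\sqrt{q(y+v)q(y-v)}\le A\,q(y)$. Combining this with \eqref{eq:mgf} for $\pm v$, we get
\[
\E_ye^{v\cdot\tilde s/2}\;\E_ye^{-v\cdot\tilde s/2}=\E_ye^{v\cdot s/2}\;\E_ye^{-v\cdot s/2}\le\frac{A^2}{1-H/2}\le(1+L_y|v|^2)(1+H).
\]
Both factors on the left are at least $1$, by Jensen's inequality. Their product therefore bounds their average $\E_y\cosh(v\cdot\tilde s/2)$, and the claim follows.

\paragraph{Part (ii).} Let $v=y'-y$ and $g=\log(f(y',\xi)/f(y,\xi))-v\cdot\bar s$. By \eqref{eq:taylor},
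\[
[g]_y\le[v\cdot\tilde s]_y+L_y|v|^2/2\le1/10,
\]
so $\E_ye^{10|g|}\le2$. Let $R=\mathrm d\pi_{y'}/\mathrm d\pi_y=e^g/\E_ye^g$. Then $R$ and $1/R$ both have $L^{10}(\pi_y)$ norm at most $2$. In particular, $\E_yR^2\le4$ and $\E_{y'}R^{-2}=\E_yR^{-1}\le2$.

If $[U]_y\le1$, Cauchy--Schwarz gives $\E_{y'}e^{|U|/2}\le2\sqrt2$, so $[U]_{y'}\le4$. The same holds with $y$ and $y'$ exchanged. Thus the two Orlicz norms are within a factor $4$ of each other, and so are $L_y$ and $L_{y'}$.

Let $s'$ and $\tilde s'$ be the score and the centered score at $y'$. Then $|s'-s|\le\Lambda|v|$. Since $\sqrt{L_y}\,|v|\le1$,
\[
[u\cdot\tilde s']_{y'}\le2[u\cdot(s'-\bar s)]_{y'}\le8\big([u\cdot\tilde s]_y+L_y|u||v|\big)\le8\|u\|_y.
\]
Adding $\sqrt{L_{y'}}\,|u|\le2\|u\|_y$ gives $\|u\|_{y'}\le10\|u\|_y$. We also have $\sqrt{L_{y'}}\,|v|\le1$, so the reverse inequality follows in the same way.

Finally, $\nabla m(y')u=\E_y[(x-m(y))\,R\,(u\cdot\tilde s')]$, and $[u\cdot\tilde s']_y\le32\|u\|_y$. H\"older's inequality with exponents $(5/4,10,10)$ gives
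\[
\|\nabla m(y')u\|_y\le C\big(\E_y\|x-m(y)\|_y^{5/4}\big)^{4/5}\|u\|_y.
\]
By Jensen's inequality, $x-m(y)$ may be replaced here by $x_1-x_2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We build a one-dimensional example. The source has two modes at $\pm R$, and the target density carries a small ripple. As the noise shrinks, the ripple oscillates with frequency $R$. Each Euler step then has a small bias, and these biases add up.

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $c_s$. Let $\delta\in(0,1/2)$ be a small constant, to be fixed at the end, and let $N$ be large in terms of $\delta$ and $c_s$. Put $\bar h=c_s\log(N+1)/(N+1)$ and $M=N^{5/4}$. Let $R_0$ satisfy
\begin{equation}\label{eq:R0}
R_0\ge1/\delta,\qquad S:=R_0^2\bar h\le\delta.
\end{equation}

\paragraph{Step 1: Defining the source and the target.} Write $\operatorname{sinc}u=(\sin u)/u$. For $k\in\{4,8\}$, let $b_k$ be the probability density proportional to
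\[
\operatorname{sinc}^k(z/k+\pi/4)+\operatorname{sinc}^k(z/k-\pi/4).
\]
It is smooth and even, and its Fourier transform is supported in $[-1,1]$. The squares of the two sines add up to $1$, so $b_k(z)\asymp(1+|z|)^{-k}$. The function $\operatorname{sinc}$ and its first two derivatives are $O(1/(1+|u|))$, so $|b_k'|+|b_k''|\le Cb_k$. The characteristic function $\varphi$ of $b_8$ is real and has three bounded derivatives. Fix $\sigma_*\in(0,1)$ with $\varphi\ge1/2$ on $[0,\sigma_*]$.

For $R\in[R_0,2R_0]$, let $Z$ have density $\rho(z)=\frac12(b_8(z-R)+b_8(z+R))$. Then $|\rho'|+|\rho''|\le C\rho$, so the score is $C$-Lipschitz. Also $V=R^2+O(1)$ and $\E|Z|^6\le CR^6$.

Let $g(x)=b_4(x/M)/M$. For a phase $\phi\in[0,2\pi]$, let $X^\circ$ have density
\[
g(x)\big(1+\delta\cos(x+\phi)\big).
\]
This integrates to one, because $g$ has Fourier support in $[-1/M,1/M]$. The target is $X_\star=\ell X^\circ$, for a scale $\ell\le N^{-3/2}$ chosen next. Then $\E X_\star^2\le C\ell^2M^2\le1\le V$.

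We take $R$ and $\phi$ independent and uniform, and we bound the average TV error from below.

\paragraph{Step 2: Choosing the scale.} Put $\sigma_n=1/(\ell\lambda_n)$, $\tau_n=\sigma_{n-1}-\sigma_n\le\bar h\sigma_n$, and $U_\sigma=X^\circ+\sigma Z$. Then $X_{t_n}=\ell t_nU_{\sigma_n}$. The iterates $u_n=Y_n/(\ell t_n)$ satisfy
\[
u_0\overset{\mathrm d}=\sigma_0Z,\qquad u_n=u_{n-1}-\tau_n\,\E[Z\mid U_{\sigma_{n-1}}=u_{n-1}].
\]

There are at least $c\log N$ integer powers of $4$ in $[N^{-7/4},N^{-3/2}]$. As $\ell$ ranges over them, the intervals $(\ell\sigma_*/4,\ell\sigma_*]$ are disjoint. We can therefore choose $\ell$ among them so that at most $CN/\log N$ of the $\sigma_n$ lie in $(\sigma_*/4,\sigma_*]$.

Assumption~\ref{ass:grid} gives $\sigma_0\ge2$ and $\sigma_N\le2N^{-1/4}<\sigma_*/4$. Since $\bar h\le1/2$, the first $\sigma_n$ that is at most $\sigma_*$ exceeds $2\sigma_*/3$. So the steps that start in $(\sigma_*/4,\sigma_*]$ have total length at least $\sigma_*/3$.

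Let $n_0$ be the first index with $\sigma_{n_0}<2$, so that $\sigma_{n_0}\ge4/3$. All sums below are over $n_0<n\le N$. In this range, using Cauchy--Schwarz for the last bound,
\begin{equation}\label{eq:steps}
\tau_n\le2\bar h,\qquad\sum\tau_n\le2,\qquad\sum\tau_n^2\varphi(\sigma_{n-1})^2\ge c\bar h.
\end{equation}

\paragraph{Step 3: Approximating the velocity.} Write $\psi=u+\phi$. For $i=0,1$, let
\[
j_i(\sigma,u)=\E\big[Z^i\,g(u-\sigma Z)\big(1+\delta\cos(\psi-\sigma Z)\big)\big].
\]
Then $j_0$ is the density of $U_\sigma$, and $\E[Z\mid U_\sigma=u]=j_1/j_0$.

Suppose first that $\sigma\ge2$. The cosine term in $j_i$ is a convolution of two integrable functions. One has only frequencies of absolute value at least $1-1/M$, and the other has only frequencies of absolute value at most $1/2$. This term therefore vanishes, and $u_{n_0}$ is independent of $\phi$ for each $R$.

Now let $\sigma\le2$. The bounds on $b_4$ give
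\[
\Big|\frac{g(u-z)}{g(u)}-1\Big|\le C\,\frac{|z|}M\Big(1+\frac{|z|}M\Big)^4.
\]
Set $A(\sigma)=\delta\,\E\cos(\sigma Z)=\delta\varphi(\sigma)\cos(R\sigma)$, so that $|A^{(k)}|\le C\delta R^k$ for $0\le k\le3$. The variable $Z$ is symmetric, and $R/M$ is small by \eqref{eq:R0}. Hence, uniformly in $u$,
\begin{equation}\label{eq:j}
\frac{j_0}{g(u)}=1+A\cos\psi+O(R/M),\qquad\frac{j_1}{g(u)}=-A'\sin\psi+O(R^2/M).
\end{equation}
It follows that
\[
\frac{j_1}{j_0}=v+O(R^2/M),\qquad v=-\frac{A'\sin\psi}{1+A\cos\psi}=O(\delta R).
\]

\paragraph{Step 4: Computing the bias of one step.} Let $\Xi=\psi+A(\sigma)\sin\psi$, and let $\Xi_n$ be its value at $(\sigma_n,u_n)$. Along a straight step with velocity $v$, this quantity becomes
\[
\gamma(\tau)=\psi-\tau v+A(\sigma-\tau)\sin(\psi-\tau v).
\]
We have $\gamma'(0)=0$, $|\gamma'''|\le CR^3$, and
\[
\gamma''(0)=A''\sin\psi+2A'v\cos\psi-Av^2\sin\psi.
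\]
Substituting $\psi=\Xi-A\sin\Xi+O(\delta^2)$ gives
\[
\gamma''(0)=A''\sin\Xi-Q\sin2\Xi+O(\delta^3R^2),\qquad Q=A'^2+\tfrac12AA''.
\]
Since $\Xi$ is $2$-Lipschitz in $u$, for $n>n_0$ we obtain
\[
\Xi_n-\Xi_{n-1}=\frac{\tau_n^2}2\big(A''(\sigma_{n-1})\sin\Xi_{n-1}-Q(\sigma_{n-1})\sin2\Xi_{n-1}\big)+O\Big(\tau_n^2\delta^3R^2+\tau_n^3R^3+\frac{\tau_nR^2}M\Big).
\]

By \eqref{eq:R0} and \eqref{eq:steps}, the error terms sum to $O\big(S(\delta^3+\sqrt{\bar h}+1/(M\bar h))\big)$. For large $N$ this is $O(\delta^3S)$. In particular, $|\Xi_n-\Xi_{n_0}|\le C\delta S$ for all $n\ge n_0$. Replacing each $\Xi_{n-1}$ in the main term by $\Xi_{n_0}$ then costs $O(\delta^2S^2)=O(\delta^3S)$ in total. Hence
\begin{equation}\label{eq:drift}
\Xi_N-\Xi_{n_0}=\sum\frac{\tau_n^2}2\big(A''(\sigma_{n-1})\sin\Xi_{n_0}-Q(\sigma_{n-1})\sin2\Xi_{n_0}\big)+O(\delta^3S).
\end{equation}

\paragraph{Step 5: Detecting the bias.} We use the test function $\cos2\Xi$ at time $\sigma_N$. First consider the true law. The integral of $(1+A\cos\psi)\cos2\Xi$ over a period of $\psi$ is zero. By \eqref{eq:j}, the mean of the test function, averaged over $\phi$, is therefore $O(R/M)=O(\delta^3S)$.

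Now consider the sampler. Since $\sigma_{n_0}>1$, we have $A(\sigma_{n_0})=0$. So $\Xi_{n_0}=u_{n_0}+\phi$ is uniform modulo $2\pi$ for each $R$. Expand $\cos2\Xi_N$ around $\Xi_{n_0}$; the quadratic remainder is $O(\delta^2S^2)$. With \eqref{eq:drift}, this gives
\[
\E[\cos2\Xi_N\mid R]=\frac12\sum\tau_n^2Q(\sigma_{n-1})+O(\delta^3S).
\]
From the formula for $A$,
\[
Q(\sigma)=\tfrac14\delta^2R^2\varphi(\sigma)^2\big(1-3\cos2R\sigma\big)+O(\delta^2R).
\]
One integration by parts shows that the average of $R^2\cos2R\sigma$ over $R$ is $O(R_0/\sigma)$. So, for $\sigma\le2$, the average of $Q(\sigma)$ is at least $\frac14\delta^2R_0^2\varphi(\sigma)^2-C\delta^2R_0/\sigma$. Since $\sum\tau_n^2/\sigma_{n-1}\le2\bar h$, the bounds \eqref{eq:steps} and \eqref{eq:R0} yield
\[
\E\cos2\Xi_N\ge c\delta^2S-C\delta^2S/R_0-C\delta^3S\ge c\delta^2S-C\delta^3S.
\]
Fix $\delta$ small enough that the terms $O(\delta^3S)$, for both laws together, are at most half of $c\delta^2S$. The test function is bounded by $1$. Hence some pair $(R,\phi)$ satisfies $\TV(P_{Y_N},P_{t_N})\ge c\delta^2S/4$.

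\paragraph{Step 6: Passing to dimension $d$.} Append $d-1$ independent standard Gaussian coordinates to the source, and $d-1$ zeros to the target. The first coordinate of the sampler evolves as before, so the lower bound persists. The new source has $LV\le C_1(R_0^2+d)$ for a universal $C_1$.

Take $R_0^2=\min\{\kappa_0/(2C_1),\,\delta/\bar h\}$. If $C'$ is large enough, then \eqref{eq:R0} holds and $LV\le\kappa_0$. Since $S=\min\{\kappa_0\bar h/(2C_1),\,\delta\}$, the theorem follows. \qed

\end{document}
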